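# On the complexity of the MAP partition in Normal Bayesian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to find the maximal a posteriori (MAP) partition in the Dirichlet Process Mixture of Normals with the Normal-inverse-Wishart prior. On the real line, the quadratic separability established by Rajkowski and Noble (2019) leads to an exact algorithm with $n^{O(\log n)}$ steps, whatever the number of clusters. We prove that under the Exponential Time Hypothesis this exponent has the optimal order, so the problem is neither polynomial nor NP-hard. Nevertheless it has a fully polynomial approximation scheme, and it is solvable exactly in polynomial time for data recorded with a fixed number of digits. In every dimension $d\ge2$ it is NP-hard even to come within a factor $2^{N^{1-\delta}}$ of the largest posterior probability, where $N$ is the length of the input. Both lower bounds hold for every fixed rational choice of the hyperparameters.

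## 1 Introduction

A Bayesian Mixture Model assigns a posterior probability to every partition of the data, and the most probable partition is a standard estimate of the clustering. For conjugate priors any two partitions are easy to compare. The difficulty lies in the search. Dynamic programming over subsets (Jensen, 1969) takes about $3^n$ steps, so in practice one uses beam search (Daumé, 2007), local search (Raykov et al., 2016) or branch and bound (Flaherty et al., 2019). Daumé notes that the problem is NP-hard in general, which leaves open the status of any particular model in a fixed dimension.

Geometry is known to help in two situations. If the sufficient statistic is one-dimensional, as for univariate Normals with a known variance, the clusters can be taken to be intervals, and Dahl (2009) finds the MAP partition with $O(n^2)$ evaluations. If the number of clusters is fixed in advance, one can enumerate the separable partitions in polynomial time (Hwang et al., 1999), with an exponent that grows with that number. Neither result covers the basic model of Escobar and West (1995), in which the means, the variances and the number of clusters are all unknown.

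Extending Rajkowski (2019), Rajkowski and Noble (2019) proved that in conjugate exponential families any two MAP clusters are separated by a linear functional of the sufficient statistic. For the Normal-inverse-Wishart prior the separating surfaces are quadrics. They observed that too many partitions remain for an exhaustive search, and suggested that separability might help in approximating the optimal score.

We settle this question for the Normal-inverse-Wishart prior in every dimension. On the line, the optimum can be approximated arbitrarily well in polynomial time and found exactly in quasi-polynomial time. Under the Exponential Time Hypothesis the latter cannot be improved, so Dahl's theorem has no polynomial extension to unknown variances. From the plane onwards, even a very rough approximation is NP-hard.

## 2 Formal statement of the results

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf x_I=(x_i)_{i\in I}$. Auxiliary symbols in Section 4 are local to the proof in which they appear.

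### 2.1 The model and the MAP partition

Let the component densities be $h(x)\exp\{\boldsymbol T(x)^\top\boldsymbol\eta(\theta)-B(\theta)\}$ and let $G_0$ be the prior on $\theta$. Denote by $f_m$ the marginal density of $m$ observations from one component. A *product prior* on the partitions of $[n]$ has the form

$$p_n(\mathcal I)=V_{|\mathcal I|}\prod_{I\in\mathcal I}W_{|I|},\qquad V_k\ge0,\quad W_m>0 .$$

The Chinese Restaurant Process (CRP) corresponds to $W_m=\alpha(m-1)!$ with $V_k$ independent of $k$. Pitman–Yor mixtures and mixtures of finite mixtures (Miller and Harrison, 2018) also give product priors.

**Definition.** The *score* of $\mathcal I$ is $\ln p_n(\mathcal I)+\sum_{I\in\mathcal I}\ln f_{|I|}(\mathbf x_I)$. A *MAP partition* is a partition with the largest score.

Put $\boldsymbol t_i=\boldsymbol T(x_i)$ and $\boldsymbol t_I=\sum_{i\in I}\boldsymbol t_i$. Up to a constant the score equals

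$$\ln V_{|\mathcal I|}+\sum_{I\in\mathcal I}\Phi_{|I|}(\boldsymbol t_I),\qquad \Phi_m(\boldsymbol t)=\ln W_m+\ln\int e^{\boldsymbol t^\top\boldsymbol\eta(\theta)-mB(\theta)}\,G_0(d\theta).\tag{2.1}$$

Each $\Phi_m$ is convex by Hölder's inequality.

In the *Normal-inverse-Wishart model* the components are $\mathcal N(\mu,\Lambda)$ on $\mathbb R^d$, with $\Lambda\sim\mathcal W^{-1}(\nu,\Psi)$ and $\mu\mid\Lambda\sim\mathcal N(\mu_0,\Lambda/\kappa)$. Here $\nu>d-1$, $\kappa>0$ and $\Psi$ is positive definite. With $y_i=x_i-\mu_0$ and $m=|I|$,

$$f_m(\mathbf x_I)=\frac{\Gamma_d(\frac{\nu+m}2)}{\pi^{md/2}\,\Gamma_d(\frac\nu2)}\Big(\frac{\kappa}{\kappa+m}\Big)^{d/2}\frac{|\Psi|^{\nu/2}}{|\Psi+S(\mathbf y_I)|^{(\nu+m)/2}},\tag{2.2}$$

$$S(\mathbf y_I)=\sum_{i\in I}y_iy_i^\top-\frac1{\kappa+m}\Big(\sum_{i\in I}y_i\Big)\Big(\sum_{i\in I}y_i\Big)^\top .$$

For $d=1$ we write $\psi$ instead of $\Psi$.

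### 2.2 Specification of the computational problem

The dimension and the hyperparameters $\alpha,\mu_0,\kappa,\nu,\Psi$ are fixed and rational. The input consists of rational observations $x_1,\dots,x_n$, not necessarily distinct. For a general product prior it also contains the rational weights $V_k,W_m$. We denote its length in bits by $N$ and measure time on a Turing machine.

The *Exponential Time Hypothesis* (ETH) states that for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. It implies that 3-colourability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ (Impagliazzo et al., 2001).

### 2.3 Main results

**Theorem 2.1.** *Consider the Normal-inverse-Wishart model with $d=1$ and any product prior.*

*(a) For every $\varepsilon\in(0,1)$, a partition whose posterior probability is at least $1-\varepsilon$ times the largest one can be found in time polynomial in $N$ and $1/\varepsilon$.*

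*(b) If $\nu$ is an integer, a MAP partition can be found in time $n^{O(\log n)}N^{O(1)}$.*

*(c) If $\nu$ is an integer and the observations are given as multiples of a common unit by integers in $[-R,R]$, a MAP partition can be found in time polynomial in $N$ and $R$.*

Integrality of $\nu$ is used only to compare almost equal scores. Without it, (b) and (c) hold up to a factor $1-\varepsilon$, at an additional cost polynomial in $\log(1/\varepsilon)$.

**Theorem 2.2.** *Consider the Normal-inverse-Wishart model with $d=1$, the CRP prior and any fixed hyperparameters. Under ETH, no algorithm finds a MAP partition in time $N^{o(\log N)}$.*

**Corollary 2.3.** *Under ETH, for integer $\nu$ the problem in Theorem 2.2 is neither solvable in polynomial time nor NP-hard.*

*Proof.* The first claim follows from Theorem 2.2. NP-hardness and Theorem 2.1(b) would give a quasi-polynomial algorithm for 3-SAT. ∎

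**Theorem 2.4.** *Consider the Normal-inverse-Wishart model with $d\ge2$, the CRP prior and any fixed hyperparameters. For every $\delta>0$ it is NP-hard to find a partition whose posterior probability is at least $2^{-N^{1-\delta}}$ times the largest one.*

The three theorems are proved in Section 4.

### 2.4 Example: other families with two parameters

Call $\boldsymbol T:\mathcal X\to\mathbb R^2$, defined on an open interval, a *convex curve* if it is injective and the segments $[\boldsymbol T(a),\boldsymbol T(c)]$ and $[\boldsymbol T(b),\boldsymbol T(e)]$ intersect whenever $a<b<c<e$. Examples are the statistics of the Normal $(x,x^2)$, Gamma $(x,\ln x)$, Beta $(\ln x,\ln(1-x))$ and inverse Gaussian $(x,1/x)$ families.

**Proposition 2.5.** *Suppose that $\boldsymbol T$ is a convex curve and every $f_m$ is positive and continuous. For any product prior, a MAP partition can be found with $n^{O(\log n)}$ arithmetic operations, comparisons and evaluations of $\boldsymbol T$, $\Phi_m$ and $\ln V_k$.*

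This is proved together with Theorem 2.1.

## 3 Discussion of applications and limitations

Theorem 2.1(a) determines the optimal score to any prescribed additive accuracy. On the line, the output of a sampler or of a local search can therefore be certified in polynomial time. The recursion also gives the best partition for each number of clusters. We have not tried to optimise the degrees of the polynomials.

The lower bounds concern the worst case, and both constructions use observations with very many digits. For $d=1$ some such feature is unavoidable, by Theorem 2.1(c). For $d\ge2$ we leave open the complexity for data of bounded precision and for independent samples from a fixed distribution. Theorem 2.4 also does not cover models in which the covariance is known or known up to scale.

## 4 Proofs

### 4.1 Proof of Theorem 2.1 and Proposition 2.5

Sort the data so that $x_1\le\dots\le x_n$. A partition is *noncrossing* if there are no indices $a<b<c<e$ with $a,c$ in one cluster and $b,e$ in another. The first lemma is the univariate form of the theorem of Rajkowski and Noble (2019); see also Barnes et al. (1992) and Boros and Hwang (1996). We give a direct proof which allows ties.

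**Lemma 4.1.** *Under the assumptions of Proposition 2.5, some MAP partition is noncrossing.*

*Proof.* Suppose first that the observations are distinct. Among the MAP partitions choose one which maximises $\sum_I\|\boldsymbol t_I\|^2$. Let $a,c\in I$ and $b,e\in J$ form a crossing. Since the two chords intersect, there are random indices $i\in\{a,c\}$ and $j\in\{b,e\}$ with $\mathbb E\boldsymbol t_i=\mathbb E\boldsymbol t_j$.

Exchange $i$ and $j$. The cluster sizes do not change, so by Jensen's inequality the expected score does not decrease. Thus the new partition is almost surely a MAP partition. But the expectation of $\sum_I\|\boldsymbol t_I\|^2$ increases by $2\mathbb E\|\boldsymbol t_i-\boldsymbol t_j\|^2>0$, a contradiction.

In general, approximate the data by strictly increasing sequences. One noncrossing partition is optimal along a subsequence, and by continuity it is optimal in the limit. ∎

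The next lemma is of a type familiar from parametric shortest paths (Gusfield, 1980; Gajjar and Radhakrishnan, 2019), and we claim no novelty for it. The counting by successive arrangements is in the manner of Mulmuley (1999). Nikolova et al. (2006) used such bounds for nonlinear optimisation over paths.

**Lemma 4.2.** *Consider a directed acyclic graph with $g\ge2$ vertices, no parallel edges, and edge labels in $\mathbb R^3$. Let $P_m(u,v)$ be the convex hull of the label sums of the paths from $u$ to $v$ with $m$ edges. The extreme points of all these polytopes, each with a corresponding path, can be listed in $g^{O(\log g)}$ operations.*

*Proof.* For $m\ge2$,

$$P_m(u,v)=\operatorname{conv}\bigcup_w\big(P_{\lfloor m/2\rfloor}(u,w)+P_{\lceil m/2\rceil}(w,v)\big).\tag{4.1}$$

We claim that there are at most $(2g^{10})^l$ open convex cones of linear functionals, with dense union, such that all functionals in one cone have the same unique maximiser on each nonempty $P_m(u,v)$ with $m\le2^l$. For $l=0$ take the whole space.

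Within a cone for $l$, formula (4.1) leaves at most $g$ candidate maximisers for each triple $(m,u,v)$ with $m\le2^{l+1}$. The comparisons between distinct candidates define at most $g^5$ planes through the origin. They cut the cone into at most $2g^{10}$ parts, which proves the claim.

Every extreme point is the unique maximiser for an open set of functionals, so each polytope has $g^{O(\log g)}$ extreme points. It remains to apply (4.1) with a convex hull algorithm in $\mathbb R^3$. ∎

*Proof of Proposition 2.5.* Let $Q(i,j,k)$ be the largest value of $\sum_I\Phi_{|I|}(\boldsymbol t_I)$ over the noncrossing partitions of $\{i,\dots,j-1\}$ into $k$ clusters. Put $Q(i,i,0)=0$, and $Q=-\infty$ if there is no such partition. By Lemma 4.1 it suffices to maximise $\ln V_k+Q(1,n+1,k)$ over $k$.

We compute $Q$ in the order of increasing $j-i$. Let the cluster of $i$ be $i=i_1<\dots<i_m$, and put $i_{m+1}=j$. Every other cluster lies strictly between two consecutive $i_l$, and these gaps can be partitioned independently.

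Form a graph with vertices $(u,r)$, where $i\le u\le j$ and $0\le r<k$. For $u<v$, join $(u,r)$ to $(v,r')$ by an edge labelled

$$\big(\boldsymbol t_u,\;Q(u+1,v,r'-r)\big)\in\mathbb R^3$$

whenever the last entry is finite. Then

$$Q(i,j,k)=\max_m\ \max\big\{\Phi_m(z_1,z_2)+z_3\big\},\tag{4.2}$$

where $z$ runs over the label sums of paths from $(i,0)$ to $(j,k-1)$ with $m$ edges. The function in braces is convex, so it is enough to inspect the extreme points listed by Lemma 4.2. ∎

*Proof of Theorem 2.1.* Take $\boldsymbol T(x)=(x,x^2)$ and $h\equiv1$. We run the same recursion with approximate values, storing a partition with each of them. Suppose that in (4.2) we always choose a path within $\delta$ of the optimum for the stored labels, and evaluate $\Phi_m$ within $\delta$. By induction, the value stored for $(i,j,k)$ is at least $Q(i,j,k)-2k\delta$ and is within $k\delta$ of the true value of the stored partition. The final score is therefore within $5n\delta$ of the maximum.

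(a) By (2.2), $\Phi_m(\boldsymbol t_I)$ is a function of $m$ minus $\frac{\nu+m}2\ln B_I$, where $B_I=\psi+S(\mathbf y_I)$. For the posterior mean $\hat\mu$ of the cluster,

$$B_I(\mu):=\psi+\kappa(\mu-\mu_0)^2+\sum_{l\in I}(x_l-\mu)^2=B_I+(\kappa+m)(\mu-\hat\mu)^2 .$$

Hence for all $\mu$ and all $b>0$,

$$\ln B_I\le\ln b-1+B_I(\mu)/b .\tag{4.3}$$

The two sides differ by at most $(1+\kappa+n)\zeta^2$ if $B_I\le b\le(1+\zeta)B_I$ and $|\mu-\hat\mu|\le\zeta\sqrt b$.

We have $\psi\le B_I\le\psi+\sum_{l\le n}y_l^2$, and $|\hat\mu-x_i|\le\sqrt{B_I}$ when $i\in I$. So for $\zeta\in(0,1)$ a grid of $O(N/\zeta^2)$ rational pairs $(b,\mu)$ contains such a pair for every possible cluster of $i$.

For fixed $m,b,\mu$, replace $\ln B_I$ in (4.2) by the right side of (4.3). The objective becomes a constant plus a sum over edges, and its maximisation is a longest path problem with $m$ edges. The best result over all $m$ and the grid is within $O(n^2\zeta^2)$ of the optimum. Choose $\zeta$ so that this error is at most $\delta=\varepsilon/(5n)$.

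(b) For integer $\nu$, formula (2.2) shows that the squared ratio of two posterior probabilities equals $r\pi^e$. Here $e$ is an integer with $|e|\le2n$, and $r$ is rational with $N^{O(1)}$ digits. By Theorem 2 of Nesterenko and Waldschmidt (1996), a nonzero $P\in\mathbb Z[z]$ of degree at most $D$, whose coefficients have absolute sum at most $H$ with $H\ge3$, satisfies

$$|P(\pi)|\ge\exp\{-2\cdot10^6D(\ln H+D\ln D)(1+\ln D)\}.$$

Thus distinct scores differ by at least $2^{-N^{O(1)}}$. Apply Lemma 4.2 with $5n\delta$ below this bound. All labels then have $N^{O(1)}$ digits.

(c) The pair $(z_1,z_2)$ takes at most $(2nR+1)(nR^2+1)$ values. For each vertex, number of edges and value of this pair, keep one path with the largest $z_3$. This solves (4.2) in polynomial time. Take $\delta$ as in (b). ∎

### 4.2 Proof of Theorem 2.2

We first encode a colouring problem by lattice walks, and then represent the walks by partitions of a data set.

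A *walk of height $h$* is a sequence $\boldsymbol k=(k_0,\dots,k_{2h})$ with $k_0=0$, $k_{2h}=h$ and increments in $\{0,1\}$. A function of the walk is *additive* if it has the form $a(\boldsymbol k)=\sum_{s=1}^{2h}a_s(k_s)$. The numbers $a_s(k)$, $0\le k\le h$, are its *entries*.

The recursive pattern in the next lemma goes back to the bounds on the number of parametric shortest paths of Carstensen (1983) and Mulmuley and Shah (2001). Gajjar and Radhakrishnan (2019) used convex costs of jumps to make those constructions planar.

**Lemma 4.3.** *Given a graph with $q^2$ vertices, $q\ge2$, one can construct in time $2^{O(q)}$ a height $h$ with $q\le h\le2^{O(q)}$, a number $\gamma\ge2^{-O(q^2)}$, and additive functions $a,b$ with rational entries in $[-1,1]$, with the following property. The maximum of $a^2+b$ is $0$ if the graph is 3-colourable, and at most $-\gamma$ otherwise.*

*Proof.* Split the vertices into $q$ groups of size $q$. Put $B=3^q$ and encode a colouring of group $j$ by $r_j\in\{0,\dots,B-1\}$. For $i<j$, let $\chi_{ij}(Br_i+r_j)$ be $1$ if some edge within the union of groups $i$ and $j$ is monochromatic, and $0$ otherwise.

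Consider integer jumps $\delta_t\in\{0,\dots,m_t\}$ at positions $t\in[J]$, where $J=(\binom q2+2)2^q-1$. Put $K_t=\delta_1+\dots+\delta_t$. A position has *level* $j\in[q]$ if $t\equiv2^{j-1}\pmod{2^j}$, and then $m_t=B-1$. The other positions are the multiples of $2^q$. One of them, $t_0$, has $m_t=0$. The rest are named $t_{ij}$, $i<j$, and have $m_t=B^2-1$.

Write $\langle\cdot\rangle_j$ for the average over the positions of level $j$, and put $r_j=\langle\delta\rangle_j$. Call a level *constant* if all its jumps are equal. Let

$$G_t=\tfrac12(K_t^2-K_{t-1}^2)=\delta_t(K_t-\delta_t/2),$$

and for $t$ divisible by $2^i$ let

$$E_i(t)=G_{t+2^{i-1}}-G_{t-2^{i-1}},\qquad P_i(t)=E_i(t)-E_i(t_0).$$

For $i<j$ put $P_{ij}=\langle P_i\rangle_j$.

If level $i$ is constant, then $E_i(t)$ is $r_i$ times the sum of the jumps in $(t-2^{i-1},t+2^{i-1}]$. Apart from $t$, this window contains one position from each nonzero residue class modulo $2^i$. Consequently, if levels $1,\dots,i$ are constant, then

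$$P_i(t)=r_i\delta_t,\qquad P_{ij}=r_ir_j,\tag{4.4}$$

whatever the other jumps are. With $t=t_{ij}$, define

$$C_{ij}=\delta_t^2-2BP_i(t)-2P_j(t)+B^2\langle\delta^2\rangle_i+2BP_{ij}+\langle\delta^2\rangle_j+\chi_{ij}(\delta_t).$$

Let $\eta=2^{-cq}$ for a large integer constant $c$, and set

$$a=\sum_j\eta^jr_j,\qquad b=-\sum_j\eta^{2j}\langle\delta^2\rangle_j-2\sum_{i<j}\eta^{i+j}P_{ij}-\eta^{2q+1}\sum_{i<j}C_{ij}.$$

Then

$$a^2+b=-\sum_j\eta^{2j}\big(\langle\delta^2\rangle_j-r_j^2\big)+2\sum_{i<j}\eta^{i+j}(r_ir_j-P_{ij})-\eta^{2q+1}\sum_{i<j}C_{ij}.$$

Suppose that $l$ is the first nonconstant level. The first sum contributes at most $-\eta^{2l}/J^2$. By (4.4), the terms of the second sum with $i<l$ vanish, so the last two sums contribute at most $\eta^{2l+1}2^{O(q)}$. Hence $a^2+b\le-\eta^{2q+1}$ if $c$ is large.

If all levels are constant, the first two sums vanish and

$$C_{ij}=(\delta_t-Br_i-r_j)^2+\chi_{ij}(\delta_t).$$

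These are nonnegative integers, and they can all be zero precisely when the graph is 3-colourable.

It remains to pass to walks. The function $a$ is linear in the $K_t$, and $b=\sum_tu_t(K_t)-\sum_t\phi_t(\delta_t)$ for some functions $u_t$ and convex sequences $\phi_t$. Here we use that $\delta^2+\chi_{ij}(\delta)$ has nonnegative second differences.

Replace jump $t$ by a block of $m_t$ steps, so that $K_t$ is the height at the end of the block. Charge $\phi_t(0)$ for the block, and charge its $l$-th step $\phi_t(l)-\phi_t(l-1)$ times its increment. These charges are additive. By convexity, the cheapest way to rise by $\delta$ within the block costs $\phi_t(\delta)$.

Put $h=\sum_tm_t$ and append $h$ steps with no charge. Finally divide $a$ by a suitable $2^{O(q)}$ and $b$ by its square. ∎

*Proof of Theorem 2.2.* Take $h,\gamma,a,b$ from Lemma 4.3. The data will consist of heavily repeated values, called *cores*, a few *light points* between them, and one very *distant point*. Neighbouring cores compete for the light points, and the nearly optimal outcomes correspond to walks. The points which no core takes join the distant point, and the score of that cluster produces the term $a^2$.

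We write $O^*(y)$ for a quantity bounded in absolute value by $h^cy$, where $c$ depends only on the hyperparameters. Let $\rho=h^{-C}$, with an integer constant $C$ large enough for all the estimates below, and put

$$M=\rho^{-6},\quad\lambda=\rho^{-5},\quad L=\tfrac12\rho^{-4},\quad U=\tfrac14\rho^{-2},\quad X=e^{\lambda/\nu},\quad D=e^L .$$

The observations are $x_i=\mu_0+Xu_i$, and we allow real values until Step 5. Subtracting a fixed multiple of the size from the contribution of each cluster does not affect the MAP partition. By (2.2) and Stirling's formula we may thus take the contribution of a cluster of size $m$ to be

$$F(I)=-\lambda+g(m)-\frac{\nu+m}2\ln\big(\psi X^{-2}+S(\mathbf u_I)\big),\qquad g(m)=\tfrac32m\ln m+O(\ln2m).\tag{4.5}$$

**The data.** Let $\tau=12h$. Core $t$, for $0\le t\le\tau$, consists of $M$ copies of a number $c_t$. Put $w_t=\rho\sqrt\kappa\,c_t$. The light points between cores $t-1$ and $t$ form *cut* $t$, which has at most $2h+1$ points.

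Each light point has a *left price* $p$ and a *right price* $p'$, both $O^*(1)$, to be chosen later. Their sum $\Sigma_t$ depends only on the cut. Define the cores and the position $u$ of a point of cut $t$ by

$$c_0=1,\qquad c_t=c_{t-1}+w_{t-1}(1+\rho^2\Sigma_t/4)+w_t,\qquad u=c_{t-1}+w_{t-1}(1+\rho^2p/4).$$

Then $c_t=1+O^*(\rho)$ and

$$c_t-u=w_t\big(1+\rho^2p'/4+O^*(\rho^3)\big).\tag{4.6}$$

The distant point is $u=D$.

**Step 1. A MAP partition does not split a core.** Suppose that two clusters contain copies of $c_t$. Redistribute these copies between them, putting $l$ in the first one. The score is a strictly convex sequence in $l$. Indeed, the logarithm of the marginal density is convex in the number of copies by Hölder's inequality, and $\ln(m-1)!$ is strictly convex for $m\ge1$. If a cluster can become empty, the additional second difference is

$$F(\text{two copies})-2F(\text{one copy})=\lambda+O(1)>0 .$$

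So an interior value of $l$ is not optimal.

**Step 2. The remaining choices.** Put $F_t=-\lambda+g(M)-\frac M2\ln(\kappa c_t^2)$. Consider core $t$ together with any $j$ light points, and let $Z=\sum(u_i-c_t)^2/w_t^2$. The identity

$$S=\kappa c_t^2+\sum(u_i-c_t)^2-\frac{\big(\sum(u_i-c_t)-\kappa c_t\big)^2}{\kappa+M+j}$$

gives $\psi X^{-2}+S=\kappa c_t^2(1+\rho^2Z+O^*(\rho^6))$. As $Z=O^*(1)$, expanding the logarithm yields

$$F=F_t-LZ+UZ^2+O^*(\rho^{-1}).\tag{4.7}$$

For the distant point together with $j$ light points, $S$ is of order $D^2$, so

$$F=-\lambda-(\nu+1)L-Lj+O^*(1).\tag{4.8}$$

Call clusters of these two kinds *regular*. Define the *excess* of a cluster by subtracting from $F$ the number $F_t$ for each core that it contains, and adding $\lambda$ if it contains the distant point. The total excess differs from the score by a constant. There are three cases.

- A regular cluster has excess $O^*(L)$.
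- A cluster of light points alone has $S$ bounded away from zero, so its excess is at most $-\lambda+O^*(1)$.
- Any other cluster contains $v\ge1$ cores, and either $v\ge2$ or it contains the distant point. Then $S\ge\kappa\rho^{-4}$, and the excess is at most $vM\big(\frac32\ln v+O(1)+2\ln\rho\big)\le-M$.

There are $O^*(1)$ clusters and $L/\lambda=\rho/2$. Hence every cluster of a MAP partition is regular.

By (4.7) and (4.8), apart from terms of size $O^*(U)$, a light point costs $L$ when it joins an adjacent core or the distant point. It costs at least $4L$ when it joins any other core, so this does not happen.

A light point joining the core on its left or right *pays* its left or right price. By (4.6), a core with $j$ such points has $Z=j+\frac{\rho^2}2(\text{prices paid})+O^*(\rho^3)$. If core $t$ receives $j_t$ points, the score is therefore

$$\text{const}+U\big(\mathcal E+O^*(\rho)\big),\qquad\mathcal E=\sum_tj_t^2-(\text{all prices paid}).\tag{4.9}$$

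**Step 3. Prices for which the maximisers of $\mathcal E$ are walks.** For $s\in[2h]$, cuts $6s-4$ and $6s-1$ are called *single*. They have $H_t=2h+1$ points, the $i$-th with left price $4i-2$. The other cuts are *double*. They have $H_t=2h$ points in $h$ coinciding pairs, the $i$-th pair with left price $8i-4$. In both cases $p'=4H_t-p$.

The $\ell$ smallest left prices, and likewise the $\ell$ smallest right prices, sum to $2\ell^2+\omega_t(\ell)$. Here $\omega_t(\ell)=2$ if cut $t$ is double and $\ell$ is odd, and $\omega_t(\ell)=0$ otherwise.

Let cut $t$ give $\ell_t$ points to its left core and $r_t$ points to its right core. Put $r_0=\ell_{\tau+1}=0$ and $d_t=\ell_{t+1}-r_t$. Since $j_t=r_t+\ell_{t+1}$,

$$j_t^2-2r_t^2-2\ell_{t+1}^2=-d_t^2 .$$

Now lower all left prices of cut $t$ by the coefficient of $\ell_t$, and all its right prices by the coefficient of $r_t$, in the linear form

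$$2\sum_{s=0}^{2h-1}d_{6s}+4hr_\tau+\frac12\sum_{t=1}^\tau(\ell_t+r_t).$$

This adds the form to $\mathcal E$, and so

$$\mathcal E\le\text{const}-\Big[\sum_{t=0}^\tau\Pi_t+\frac12\sum_{t=1}^\tau(2h-\ell_t-r_t)\Big],\tag{4.10}$$

where

$$\Pi_t=\omega_t(r_t)+\omega_{t+1}(\ell_{t+1})+\begin{cases}d_t(d_t-2),&t=0,6,\dots,\tau-6,\\(r_\tau-2h)^2,&t=\tau,\\d_t^2,&\text{otherwise.}\end{cases}$$

Equality holds in (4.10) if the cores take the cheapest points. Otherwise the two sides differ by at least $4$.

No core is adjacent to two single cuts, and the cores $6s$ are adjacent to none. It follows that each $\Pi_t$ is a nonnegative integer, and that $\Pi_t\ge1$ if $r_t$ or $\ell_{t+1}$ is odd.

A cut makes a negative contribution to the bracket, namely $-\frac12$, only if it is single and all its $2h+1$ points are taken. Then $\ell_t$ or $r_t$ is odd, so an adjacent core has $\Pi\ge1$, and distinct cuts give distinct cores. Thus the bracket is at least $\frac12$, unless all $\Pi_t=0$ and all $\ell_t+r_t=2h$.

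These equalities say exactly that, for some walk $\boldsymbol k$ of height $h$,

$$(\ell_t,r_t)=\begin{cases}(2k_s,\,2h-2k_s),&t=6s-5,\ 6s-3,\ 6s-1,\\(2h-2k_s,\,2k_s),&t=6s-4,\ 6s-2,\ 6s.\end{cases}$$

Let $\mathcal I_{\boldsymbol k}$ be the partition with these counts in which the cores take the cheapest points. Its distant cluster receives point $2h-2k_s+1$ of cut $6s-4$ and point $2k_s+1$ of cut $6s-1$, for every $s$. All partitions $\mathcal I_{\boldsymbol k}$ have the same $\mathcal E$, and every other choice loses at least $\frac12$.

To *shift* a light point by $z$ means to replace $(p,p')$ by $(p+z,p'-z)$. This moves the point by $w_{t-1}\rho^2z/4$ and leaves the cores in place. There are at most $28h^2$ light points. So if all shifts are bounded by $z_0=1/(1000h^2)$, every MAP partition is still one of the $\mathcal I_{\boldsymbol k}$, by (4.9).

**Step 4. The score of a walk.** The two points which step $s$ gives to the distant cluster have positions summing to

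$$\text{const}+2k_s\rho^2(w_{6s-2}-w_{6s-5})=\text{const}+O^*(\rho^4).$$

For each $k$, shift point $2k+1$ of cut $6s-1$ by $O^*(\rho)$ so that this sum becomes exactly $\text{const}+\rho^4a_s(k_s)$.

Let $\sigma_1$ be the sum and $\sigma_2$ the sum of squares of the $4h$ light points in the distant cluster. Then $\sigma_1=\text{const}+\rho^4a(\boldsymbol k)$, and $\sigma_2$ is additive. With $K=\kappa+4h$, this cluster has

$$\psi X^{-2}+S=\frac{KD^2}{K+1}\Big(1-\frac{2\sigma_1}{KD}+\frac{(K+1)(\sigma_2+\psi X^{-2})-\sigma_1^2}{KD^2}\Big).$$

Expanding the logarithm to the second order, we find that it contributes

$$\text{const}+e(\boldsymbol k)+\theta\,a(\boldsymbol k)^2+O^*(D^{-3}),\qquad\theta=\frac{(\nu+4h+1)(K+2)\rho^8}{2K^2D^2},\tag{4.11}$$

where $e$ is an explicit additive function with entries $O^*(1/D)$.

The term $\theta a^2$ is far smaller than the error in (4.9). We cancel that error by further shifts. Let $\xi=(\xi_s(k))$ be a table with $\|\xi\|_\infty\le z_0$, and shift the $i$-th pair of cut $6s-5$ by $-\frac14(\xi_s(i)-\xi_s(i-1))$. The distant cluster is not affected. By telescoping, $\mathcal E(\mathcal I_{\boldsymbol k})$ increases by

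$$\sum_s\Big(\xi_s(k_s)-\tfrac12\xi_s(0)-\tfrac12\xi_s(h)\Big).$$

For the cluster of core $t$ in $\mathcal I_{\boldsymbol k}$, define $R_t$ by the exact equality

$$F=F_t-Lj_t+U\big(j_t^2-(\text{prices paid})+R_t\big).$$

Step 2 gives $R_t=O^*(\rho)$. The derivatives of $R_t$ in $\xi$ satisfy the same bound. Indeed, for a light point of this cluster,

$$\frac{\partial F}{\partial u_i}=-\frac{(\nu+m)(u_i-\hat u)}{\psi X^{-2}+S},\qquad\hat u=\frac{\sum_l u_l}{\kappa+m}=c_t+O^*(\rho^6).$$

So the derivative of $F$ with respect to the price paid by that point is $-U(1+O^*(\rho))$.

Moreover, $R_t$ is additive. It depends either on a single $k_s$ or on a pair $(k_s,k_{s+1})$. On pairs with $k'\in\{k,k+1\}$, any function $R(k,k')$ equals $v(k)+v'(k')$, where

$$v'(k)=\sum_{i<k}\big(R(i,i+1)-R(i,i)\big),\qquad v(k)=R(k,k)-v'(k).$$

Collect in one table $\mathcal R(\xi)$ the entries of $\sum_tR_t$, of $e/U$, and of the change in $\mathcal E$ caused by the shifts at the single cuts. Its entries and their derivatives are $O^*(\rho)$. The score of $\mathcal I_{\boldsymbol k}$ is

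$$C(\xi)+U\sum_s\big(\xi+\mathcal R(\xi)\big)_s(k_s)+\theta\,a(\boldsymbol k)^2+O^*(D^{-3}),$$

where $C(\xi)$ does not depend on the walk.

The map $\xi\mapsto\theta b/U-\mathcal R(\xi)$ sends the cube $\|\xi\|_\infty\le z_0$ into the cube $\|\xi\|_\infty\le z_0/2$, with Lipschitz constant at most $\frac12$. After $O(L)$ iterations from zero, carried out with $O(L)$ digits, we obtain a table $\xi$ within $D^{-4}$ of its image. For this table the score of $\mathcal I_{\boldsymbol k}$ equals

$$\text{const}+\theta\big(a(\boldsymbol k)^2+b(\boldsymbol k)\big)+O^*(D^{-3}).\tag{4.12}$$

**Step 5. Rounding.** Round the observations to dyadic rationals with error at most $D^{-4}$, keeping equal values equal. Since $|\partial\ln f_m/\partial x_i|\le(\nu+n)/(2\sqrt\psi)$, every score changes by $O(n^2D^{-4})=O(D^{-3})$. Step 1 applies unchanged, and the margins in Steps 2 and 3 are much larger than this. So every MAP partition is some $\mathcal I_{\boldsymbol k}$, and (4.12) still holds.

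As $D=\exp(h^{4C}/2)$ and $\gamma\ge2^{-O(h^2)}$, the error in (4.12) is less than $\theta\gamma/3$. The graph is therefore 3-colourable if and only if the walk read from a MAP partition has $a^2+b>-\gamma$.

There are $h^{O(1)}$ observations, each with $O(\lambda)$ digits. They are obtained by polynomially many evaluations, to polynomially many digits, of elementary functions and of $\Gamma$ at rational points. Hence both $N$ and the time of the construction are $2^{O(q)}$. An algorithm running in time $N^{o(\log N)}$ would decide 3-colourability on $q^2$ vertices in time $2^{o(q^2)}$, contrary to ETH. ∎

### 4.3 Proof of Theorem 2.4

We reduce from satisfiability of formulas in which each clause has only positive or only negative literals. This problem is NP-complete: replace each $\neg z$ by a new variable $z'$ and add the clauses $z\vee z'$ and $\neg z\vee\neg z'$.

**The data.** Let the variables be $v\in[p]$. For a suitable $k$, give the clauses distinct *levels* in $[2k]$. Positive clauses get odd levels, negative clauses get even levels, and every positive clause lies below every negative one.

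A *site* is a pair $(v,l)\in[p]\times[2k+1]$. Put $\epsilon_{vl}=0$ if $v$ occurs in a clause of level $l$, and $\epsilon_{vl}=1$ otherwise. By adding unused variables we may assume that the number of sites $s$ is large. Let $\Delta=s^3$, and let $R$ be an even integer of order $s^{10}$ such that $w=\nu R/8$ is an integer. Set

$$a_{vl}=\tfrac R2+\Delta+2l+\epsilon_{vl},\qquad b_{vl}=\tfrac R2-\Delta+2l-\epsilon_{vl}.$$

Each site receives $w$ points and each clause receives $s^5$ points. Number all of them by $i\in[n]$, and let $X=2^{n^C}$ for an integer constant $C\ge2$. The vectors $y_i=x_i-\mu_0$ lie in the plane of the first two coordinates:

$$y_i=X^{a_{vl}}(1,v)+iX^{b_{vl}}(0,1)\quad\text{for the site }(v,l),$$

$$y_i=X^{R/2-\Delta+2l}(1,-i)\quad\text{for the clause of level }l.$$

For $i\ne j$, direct calculation gives $\ln|\det(y_i,y_j)|=e_{ij}\ln X+O(\ln n)$, with the following integer exponents.

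| The two points belong to | $e_{ij}$ |
|---|---|
| sites $(v,l)$ and $(v,l')$ | $R+2l+2l'+\lvert\epsilon_{vl}-\epsilon_{vl'}\rvert$ |
| sites $(v,l)$ and $(v',l')$, $v\ne v'$ | $a_{vl}+a_{v'l'}\ge R+2\Delta$ |
| site $(v,l)$ and the clause of level $l'$ | $R+2l+2l'+\epsilon_{vl}$ |
| clauses of levels $l$ and $l'$ | $R-2\Delta+2l+2l'$ |

Let $e(I)$ be the largest $e_{ij}$ within $I$. For a singleton, let $e(I)$ be the leading exponent of $X$ in $y_i$, which is at least $R/2-\Delta$.

With $G=\sum_{i\in I}y_iy_i^\top$ we have $\frac\kappa{\kappa+n}G\preceq S(\mathbf y_I)\preceq G$, and by the Cauchy–Binet formula

$$|\mathrm{Id}+G|=1+\sum_i\|y_i\|^2+\sum_{i<j}\det(y_i,y_j)^2 .$$

Hence $\ln|\Psi+S(\mathbf y_I)|=2e(I)\ln X+O(\ln n)$. By (2.2) the score equals

$$-\big(Z(\mathcal I)+nR\big)\ln X+O(n\ln n),\qquad Z(\mathcal I)=\sum_{I\in\mathcal I}\Big(\nu e(I)+|I|\big(e(I)-R\big)\Big).\tag{4.13}$$

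We say that a cluster pays $\nu e(I)$ and that each of its points pays $e(I)-R$. Put

$$Z_0=4pw\Big(\sum_{l=1}^{2k+1}l+3k+2\Big)+4s^5\sum_{\text{clause levels }l}l .$$

**Lemma 4.4.** *If the formula is satisfiable, then $\min Z\le Z_0+O(s^2)$. Otherwise $\min Z>Z_0+s^5$.*

*Proof.* Divide the levels of a variable into runs of consecutive integers, and let $\bar l$ be the last level of the run containing $l$. A run of length $g$ satisfies

$$\nu R+4w\sum_{l\in\text{run}}\bar l=4w\Big(\sum_{l\in\text{run}}l+\frac32g+\frac12(g-2)^2\Big).\tag{4.14}$$

Given a satisfying assignment, let the runs of a true variable end at the odd levels. Let those of a false variable end at the even levels and at $2k+1$. Form one cluster from the sites of each run. Add the points of the clause of level $l$ to the run ending at $l$ of a variable which satisfies it. By the table, the cluster of a run ending at $l$ has $e(I)=R+4l$. Now (4.14) gives $Z=Z_0+O(s^2)$.

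Conversely, suppose that $Z(\mathcal I)\le Z_0+s^5$, which is $O(s^2R)$. As $\nu>1$, a singleton and its point together pay at least $cR$, for a constant $c>0$. Any other cluster itself pays at least $cR$, its site points pay nonnegative amounts, and its clause points pay at least $-2\Delta$ each. The negative payments of all such clause points total at most $2s^9=o(R)$ in absolute value. So there are $O(s^2)$ clusters.

Call a site point *ordinary* if its cluster contains another point of the same site. Each site has $w-O(s^2)$ ordinary points. Say that a cluster has *type* $(v,l)$ if all its site points belong to $v$, and $l$ is the highest level of an ordinary point in it. Let $A_v$ be the set of $l$ for which type $(v,l)$ occurs. Select one cluster of each occurring type, and call all unselected clusters *spare*.

An ordinary point of $(v,l)$ either shares its cluster with another variable and pays at least $2\Delta$, or lies in a cluster of type $(v,l')$ with $l'\ge l$ and pays at least $4l'$. In particular $2k+1\in A_v$, since otherwise $Z$ would be at least of order $s^3R$. Thus $A_v$ is the set of ends of a division into runs, and each ordinary point of $(v,l)$ pays at least $4\bar l$. Let $E_1\ge0$ be the total paid by ordinary points above these amounts.

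Let $E_2\ge-O(s^9)$ be the total paid by the clause points outside singletons, less $4s^5\sum_{\text{clause levels}}l$. Summing (4.14), we get

$$Z\ge Z_0+2w\sum_v\Big(\sum_{\text{runs of }v}(g-2)^2-1\Big)+cR\cdot\#\{\text{spare clusters}\}+E_1+E_2-O(s^4).\tag{4.15}$$

Each bracket is a nonnegative integer, because the lengths of the runs have an odd sum. Since $s^9=o(w)$, all brackets vanish, there are no spare clusters, and $E_1=o(w)$.

Every variable therefore has exactly one run of odd length, so the even elements of $A_v$ all precede its odd elements. Also, for $l\in A_v$ some ordinary point of $(v,l)$ pays exactly $4l$. Hence the cluster of type $(v,l)$ has $e(I)=R+4l$.

By the table, this cluster can contain a point of the clause of level $l'$ only if $l>l'$, or if $l=l'$ and $v$ occurs in that clause. If the second possibility were unavailable for some clause, we would have $E_2\ge4s^5$, contradicting (4.15). So the level of each clause belongs to $A_v$ for some variable $v$ occurring in it.

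Declare $v$ true when $A_v$ contains the level of a positive clause. All positive clauses are then satisfied. If $A_v$ contains the even level of a negative clause, it contains no smaller odd level, so $v$ is false. The negative clauses are satisfied as well. ∎

*Proof of Theorem 2.4.* We have $R=O(n)$, so $N=O(n^{C+2})$. For $C$ large enough, $X\ge2^{N^{1-\delta}}$. By (4.13), a partition whose posterior probability is at least $1/X$ times the largest one has $Z\le\min Z+2$. By Lemma 4.4, computing its $Z$ decides whether the formula is satisfiable. ∎
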